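\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\def\A{\mathbf{A}}
\def\W{\mathbf{W}}
\def\0{\mathbf{0}}
\def\R{\mathbb{R}}
\def\b{\mathbf{b}}
\def\c{\mathbf{c}}
\def\r{\mathbf{r}}
\def\s{\mathbf{s}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\T{\mathrm{T}}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Sharp bounds of the iteration numbers for the double-pivot simplex algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a non-degenerate linear programming (LP) problem with $m$ constraints and $n$ variables whose basic variables lie in $[\delta,\gamma]$ at every vertex, and let $\kappa=\gamma/\delta$. Yang showed that the double-pivot simplex algorithm obeys the Kitahara-Mizuno bound of $(n-m)\lceil m\kappa\log(m\kappa)\rceil$ iterations. Two sharper bounds are proved here, and both hold for Dantzig's rule as well. The first is $2(n-m)(\Gamma/\delta)\log(2\Gamma/\delta)$, where $\Gamma$ is the largest component of any basic solution. It removes a factor $m$ from the known bound for totally unimodular LP. The second is $2(n-m)\min\{m,n-m,2\kappa^{\kappa}\}\,\kappa\log(2\kappa)$. For bounded $\kappa$, it replaces $O((n-m)m\log m)$ by $O(n-m)$, which is optimal. Another family of problems shows that the second bound is also optimal, up to a constant factor, in a range of large $\kappa$. In particular, the double-pivot algorithm is exponential in the worst case.
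\end{abstract}

{\bf Keywords:} Double-pivot algorithm, Dantzig's rule, Kitahara-Mizuno bound, linear programming, Klee-Minty cube.

{\bf MSC classification:} 90C05 90C49.

\section{Introduction}

The Klee-Minty cube \cite{km72} shows that the simplex method with Dantzig's rule \cite{dantzig63} can take exponentially many iterations. A useful bound for this rule must therefore involve more than the problem size. Ye \cite{ye11} found such a bound for the Markov Decision Problem (MDP) with a fixed discount rate, and Kitahara and Mizuno \cite{km13} extended his analysis to every LP in standard form. Let $\delta$ and $\gamma$ be the smallest and the largest positive components of the basic feasible solutions, and let $\kappa=\gamma/\delta$. In the refined form of \cite{kmm12}, the bound on the number of distinct solutions generated is
\begin{equation}
(n-m)\bigl\lceil \min\{m,n-m\}\,\kappa\log(m\kappa)\bigr\rceil .
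\label{old}
\end{equation}
A variant in \cite{km11} has $\|\x^*\|_1/\delta$ in front of the logarithm, where $\x^*$ is an optimal solution, and this can be as large as $m\kappa$. In the other direction, a variant of the Klee-Minty cube needs $\kappa$ iterations \cite{km11,km11b}. That example leaves open whether the two size factors in (\ref{old}) are both necessary.

Vitor and Easton \cite{ve18} and Yang \cite{yang20} introduced simplex algorithms with two entering variables per iteration; see also \cite{yv21}. Yang's algorithm pairs Dantzig's variable with the variable of longest step, and it solves several Klee-Minty cubes in one iteration. The main theorem of \cite{yang20} bounds its iteration number on non-degenerate problems by $(n-m)\lceil m\kappa\log(m\kappa)\rceil$.

We keep the algorithm and the assumptions of \cite{yang20}, and we prove that the iteration number is at most
\begin{equation}
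2(n-m)\frac{\Gamma}{\delta}\log\frac{2\Gamma}{\delta}
\quad\mbox{and at most}\quad
2(n-m)\min\{m,n-m,2\kappa^{\kappa}\}\,\kappa\log(2\kappa).
\label{new}
\end{equation}
Here $\Gamma$ is the largest component of any basic solution, feasible or not. Both bounds also hold for Dantzig's rule and the best improvement rule. An estimate of $\gamma$ obtained from Cramer's rule is equally an estimate of $\Gamma$, and whenever such an estimate is used, the first bound saves a factor of order $m$. For a totally unimodular matrix and an integer vector $\b$, it gives $2(n-m)\|\b\|_1\log(2\|\b\|_1)$ in place of $(n-m)\lceil m\|\b\|_1\log(m\|\b\|_1)\rceil$. The second bound uses only the parameters of (\ref{old}), and it is linear in $n-m$ when $\kappa$ is bounded.

We also show that the second bound has the right order in two regimes. Consider the worst case over all problems with $\kappa\le\bar\kappa$. For every fixed $\bar\kappa>1$ and all $m\ge3$, it is $\Theta(n-m)$. For $(n-m)^2\le\bar\kappa\le2^{(n-m)/68}$ and $m\ge(n-m)\log\bar\kappa$, it is $\Theta((n-m)^2\bar\kappa\log\bar\kappa)$. Hence the factor $\min\{m,n-m\}$ in (\ref{old}) can be removed for small ratios but not for large ones.

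Our analysis starts from the comparison of the optimality gap with the most negative reduced cost in \cite{ye11,km13}. The closest earlier improvements concern special problems. Hansen, Kaplan and Zwick \cite{hkz14} saved a factor $m$ for shortest paths by balancing the number of eliminated variables against the decrease of the objective, and Lemma \ref{count} below is in the same spirit. Scherrer \cite{scherrer16} obtained a similar saving for MDP and removed the problem size from the logarithm. Good bounds on $0/1$ and lattice polytopes are known for other pivot rules \cite{black23,bdks25}. Our worst-case problems use the deformed products and the rescaling of variables described by Amenta and Ziegler \cite{az99}.

Vectors and matrices are set in bold, $\log$ is the natural logarithm, and $t^+=\max\{t,0\}$. Section 2 recalls the algorithm. Section 3 proves the bounds (\ref{new}). Section 4 tests their tightness on two families of problems, and Section 5 concludes the paper.

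\section{The double-pivot algorithm}

The problem to be solved is
\begin{equation}
\min\ \c^{\T}\x,\qquad \mbox{subject to}\quad \A\x=\b,\quad \x\ge\0,
\label{LP}
\end{equation}
with $\A\in\R^{m\times n}$. A basis is a set $B$ of $m$ indexes for which $\A_B$ is non-singular, and $N$ is its complement. Its basic solution is $\x_B=\A_B^{-1}\b$, $\x_N=\0$. The basic feasible solutions are the vertices of the feasible polyhedron $P$. As in \cite{yang20}, we assume throughout:
\begin{itemize}
\item[1.] $\A$ has rank $m$.
\item[2.] Problem (\ref{LP}) has an optimal solution.
\item[3.] A non-optimal vertex $\x^0$ is given.
\item[4.] At every vertex, all basic variables lie in $[\delta,\gamma]$, where $\delta>0$.
\end{itemize}
We take $\delta$ and $\gamma$ to be the best such constants and write $\kappa=\gamma/\delta$. By Assumption 4, a vertex $\v$ has a unique basis $B(\v)$, which is its support. We denote by $\Gamma\ge\gamma$ the largest component of $\A_B^{-1}\b$ over all bases $B$.

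Let $\x^k$ be the $k$th iterate, with partition $(B^k,N^k)$. Put $\bar\b=\A_{B^k}^{-1}\b$ and $\bar\A=\A_{B^k}^{-1}\A$, with rows indexed by $B^k$. The reduced cost vector $\bar\c=\c-\bar\A^{\T}\c_{B^k}$ satisfies
\begin{equation}
\c^{\T}\x=\c^{\T}\x^k+\bar\c_{N^k}^{\T}\x_{N^k}\qquad\mbox{whenever }\A\x=\b.
\label{dictionary}
\end{equation}
At a non-optimal iterate, let $\gamma_D^k=\max_j(-\bar c_j)>0$. The step-size of an index $j$ with $\bar c_j<0$ is $\min\{\bar b_i/\bar A_{ij}\mid \bar A_{ij}>0\}$. It is finite by Assumption 2. It equals the value of $x_j$ at an adjacent vertex, so it lies in $[\delta,\gamma]$.

\begin{algorithm}[Yang \cite{yang20}] {\ } \\
Data: $\A$, $\b$, $\c$, and $\x^0$. Set $k=0$. While $\bar\c$ has a negative element:
\begin{itemize}
\item[+] Choose $\jmath_1$ with $\bar c_{\jmath_1}=-\gamma_D^k$ (Dantzig's rule).
\item[+] If no other reduced cost is negative, obtain $\x^{k+1}$ by entering $x_{\jmath_1}$.
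\item[+] Otherwise, among the other indexes with negative reduced cost, choose $\jmath_2$ with the longest step-size. Obtain $\x^{k+1}$ from an optimal vertex of
\begin{equation}
\min\ \bar c_{\jmath_1}x_{\jmath_1}+\bar c_{\jmath_2}x_{\jmath_2},\quad
\mbox{subject to}\quad
\bar\A_{\jmath_1}x_{\jmath_1}+\bar\A_{\jmath_2}x_{\jmath_2}\le\bar\b,\quad
x_{\jmath_1},x_{\jmath_2}\ge0.
\label{twoDim}
\end{equation}
\item[+] Increase $k$ by one and update $\bar\A$, $\bar\b$, and $\bar\c$.
\end{itemize}
\label{alg}
\end{algorithm}

\begin{lemma}[\cite{km13,yang20}]
Every iterate is a vertex, and
\begin{equation}
\c^{\T}\x^k-\c^{\T}\x^{k+1}\ge\delta\gamma_D^k .
\label{decrease}
\end{equation}
\end{lemma}
\begin{proof}
The feasible set of (\ref{twoDim}) represents a face of $P$, so its vertices are vertices of $P$. Entering $x_{\jmath_1}$ alone is always an option, and its step-size is at least $\delta$.
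\end{proof}

\begin{remark}
The pseudo-code in \cite{yang20} takes the longest step without solving (\ref{twoDim}) if only one row of (\ref{twoDim}) has a positive element. The analysis there uses the optimum of (\ref{twoDim}) in all cases, and so do we. This special case does not occur in the iterations counted in Section 4.
\end{remark}

\section{Sharper bounds of the iteration numbers}

This section uses no property of the algorithm other than the last lemma. Its results therefore also hold for Dantzig's rule, the best improvement rule, and the algorithm of \cite{ve18}.

Let $\x^*$ be an optimal vertex with basis $B^*$ and value $z^*$, and let $\s^*=\c-\A^{\T}\A_{B^*}^{-\T}\c_{B^*}\ge\0$ be the optimal dual slack vector. It has at most $n-m$ positive elements, and $x_j^*=0$ whenever $s_j^*>0$. Moreover, $\c^{\T}\x-z^*=\x^{\T}\s^*$ for every solution of $\A\x=\b$. The gap $g^k=\c^{\T}\x^k-z^*$ thus satisfies
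\begin{equation}
g^k\ge\delta\sum_{j\in B^k}s_j^* .
\label{below}
\end{equation}
By (\ref{dictionary}), it also satisfies
\begin{equation}
g^k\le\w^{\T}\s^*+\gamma_D^k\|\w_{N^k}\|_1
\qquad\mbox{whenever }\A\w=\b\mbox{ and }\w_{N^k}\ge\0 .
\label{above}
\end{equation}
The proofs in \cite{km13,yang20} take $\w=\x^*$, which may have $m$ positive elements in $N^k$. We will use points $\w$ that eliminate only the basic variables with large $s_j^*$. The first lemma converts the resulting estimates into an iteration bound.

\begin{lemma}
Suppose that there are constants $\alpha\ge\delta$ and $r>0$ such that every non-optimal iterate satisfies
\begin{equation}
g^k\le\alpha\sum_{j\in B^k}\min\{s_j^*,\,r\gamma_D^k\}.
\label{truncated}
\end{equation}
Then the number $K$ of iterations is at most $2(n-m)\,r\,\frac{\alpha}{\delta}\log\frac{2\alpha}{\delta}$.
\label{count}
\end{lemma}
\begin{proof}
Put $\nu=2\alpha/\delta$ and $\tau_k=r\gamma_D^k$, and define the non-decreasing function
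\[
G(\tau)=\sum_{j:\,s_j^*>0}\bigl(\nu\min\{s_j^*,\tau\}-s_j^*\bigr)^+,\qquad\tau>0 .
\]
Subtracting (\ref{below}) from twice (\ref{truncated}) gives $g^k\le\delta G(\tau_k)$. We claim that
\begin{equation}
\sum_{k:\,\tau_k\le\tau}\tau_k\le rG(\tau)\qquad\mbox{for all }\tau>0 .
\label{budget}
\end{equation}
If the sum is not empty, let $k_0$ be its first index. By (\ref{decrease}), iteration $k$ reduces the gap by at least $\delta\tau_k/r$. The total reduction from iteration $k_0$ on is $g^{k_0}\le\delta G(\tau_{k_0})\le\delta G(\tau)$. This proves (\ref{budget}).

Now multiply (\ref{budget}) by $\tau^{-2}$ and integrate over $(0,\infty)$. On the left, every iteration contributes $\tau_k\int_{\tau_k}^{\infty}\tau^{-2}d\tau=1$. On the right, every positive element $s$ of $\s^*$ contributes $r$ times
\[
\int_{s/\nu}^{s}\frac{\nu\tau-s}{\tau^2}\,d\tau+\int_s^{\infty}\frac{(\nu-1)s}{\tau^2}\,d\tau=\nu\log\nu .
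\]
Hence $K\le(n-m)\,r\,\nu\log\nu$.
\end{proof}

The point $\w$ in (\ref{above}) need not be feasible. This freedom gives the first bound.

\begin{lemma}
Inequality (\ref{truncated}) holds with $\alpha=\Gamma$ and $r=1$.
\label{infeasible}
\end{lemma}
\begin{proof}
Let $H=\{i\in B^k\mid s_i^*>\gamma_D^k\}$ and $Z=\{j\in N^k\mid s_j^*=0\}$. Since $\x^*$ vanishes on $H$ and on $N^k\setminus Z$, the rows of $\bar\A\x^*=\bar\b$ indexed by $H$ read $\bar\A_{H,Z}\x_Z^*=\bar\b_H$. By Carath\'eodory's theorem for cones, there are $I\subseteq Z$ and $\w_I\ge\0$ such that $\bar\A_{H,I}\w_I=\bar\b_H$ and the columns of $\bar\A_{H,I}$ are linearly independent. In particular, $|I|\le|H|$. (If $H$ is empty, so is $I$.) Complete $\w$ by
\[
\w_{N^k\setminus I}=\0,\qquad \w_{B^k}=\bar\b-\bar\A_I\w_I .
\]
Then $\A\w=\b$ and $\w_H=\0$, so $\w$ is supported on $I\cup(B^k\setminus H)$.

The columns of $\bar\A$ indexed by $B^k\setminus H$ are distinct unit vectors that vanish on $H$, and those indexed by $I$ are independent on $H$. Together they are independent, so they extend to a basis. Thus $\w$ is a basic solution, and all its components are at most $\Gamma$. Since $\s_I^*=\0$, inequality (\ref{above}) gives
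\[
g^k\le\Gamma\sum_{i\in B^k\setminus H}s_i^*+\gamma_D^k\,\Gamma\,|H|
=\Gamma\sum_{i\in B^k}\min\{s_i^*,\gamma_D^k\}.
\]
\end{proof}

Lemmas \ref{count} and \ref{infeasible} yield our first theorem.

\begin{theorem}
Algorithm \ref{alg} solves (\ref{LP}) in at most
\[
2(n-m)\frac{\Gamma}{\delta}\log\frac{2\Gamma}{\delta}
\]
iterations.
\label{main1}
\end{theorem}

If $\A$ is totally unimodular, the elements of $\A_B^{-1}$ belong to $\{0,\pm1\}$ for every basis $B$, feasible or not. For an integer vector $\b$, this gives $\delta\ge1$ and $\Gamma\le\|\b\|_1$.

\begin{corollary}
Under Assumptions 1--4, if $\A$ is totally unimodular and $\b$ is an integer vector, Algorithm \ref{alg} stops within $2(n-m)\|\b\|_1\log(2\|\b\|_1)$ iterations. If $\b\in\{0,\pm1\}^m$, it stops within $2(n-m)m\log(2m)$ iterations.
\end{corollary}

\begin{remark}
Both bounds improve the corresponding corollary of \cite{yang20} by a factor of order $m$. For the shortest path tree problem, where $\b$ is the vector of ones, the corollary recovers the $O(nm\log m)$ bound of \cite{hkz14} for Dantzig's rule.
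\end{remark}

Since $\Gamma$ may be much larger than $\gamma$, we next derive a bound that depends on the feasible bases only. For an index set $J$, let $P_J=\{\x\in P\mid\x_J=\0\}$. Let $\rho$ be the smallest positive integer with the following property: whenever $\v$ is a vertex of $P_J$ and $P_{J\cup\{i\}}$ is not empty, some vertex $\w$ of $P_{J\cup\{i\}}$ satisfies $|B(\w)\setminus B(\v)|\le\rho$. In words, $\rho$ new variables always suffice to drive one more variable to zero. Clearly $\rho\le\min\{m,n-m\}$.

\begin{lemma}
Inequality (\ref{truncated}) holds with $\alpha=\gamma$ and $r=\rho$.
\label{feasible}
\end{lemma}
\begin{proof}
Let $J=\{j\in N^k\mid s_j^*>0\}$ and $H=\{i\in B^k\mid s_i^*>\rho\gamma_D^k\}$. Then $\x^k\in P_J$ and $\x^*\in P_{J\cup H}$. Add the elements of $H$ to $J$ one at a time, and apply the definition of $\rho$ each time. This leads from $\x^k$ to a vertex $\w$ of $P_{J\cup H}$ with $|B(\w)\setminus B^k|\le\rho|H|$. By (\ref{above}),
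\[
g^k\le\gamma\sum_{i\in B^k\setminus H}s_i^*+\gamma_D^k\,\gamma\,\rho|H|
=\gamma\sum_{i\in B^k}\min\{s_i^*,\rho\gamma_D^k\}.
\]
\end{proof}

The next lemma shows that, for non-degenerate problems, $\rho$ is bounded independently of the problem size.

\begin{lemma}
We have $\rho\le2\kappa^{\kappa}-1$. If all vertices are integer vectors, we also have $\rho\le\gamma$.
\label{reach}
\end{lemma}
\begin{proof}
Let $\v$, $J$, and $i$ be as in the definition of $\rho$, and let $N\supseteq J$ be the non-basic set of $\v$. Choose an inclusion-minimal set $U\subseteq N\setminus J$ such that $P_{(N\setminus U)\cup\{i\}}$ is not empty. Such a set exists because $N\setminus J$ qualifies. Let $\w$ be a vertex of this face. Then $B(\w)\setminus B(\v)\subseteq U$, so it suffices to bound $|U|$, and we may assume $U\ne\emptyset$.

For a non-empty set $S\subseteq U$, define
\[
f(S)=\min\{x_i\mid\x\in P_{(N\setminus U)\cup S}\}.
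\]
This face contains $\v$, and by the minimality of $U$ it contains no point with $x_i=0$. The minimum is attained at a vertex, so $\delta\le f(S)\le\gamma$.

Let $N'\supseteq(N\setminus U)\cup S$ be the non-basic set of a minimizing vertex. On the solutions of $\A\x=\b$ we can write
\[
x_i=f(S)-\sum_{j\in N'}\lambda_jx_j .
\]
If $\lambda_j>0$, entering $x_j$ leads to a vertex at which $x_j\ge\delta$, the other variables of $N'$ are zero, and $x_i\le f(S)-\lambda_j\delta$. Therefore $\lambda_j\le0$ for all $j\in N'$ outside $(N\setminus U)\cup S$. Substituting $\w$, which vanishes on $i$ and on $N\setminus U$, we obtain
\[
f(S)=\sum_{j\in N'}\lambda_jw_j\le\gamma\sum_{j\in S}\lambda_j^+ .
\]
So some $j\in S$ has $\lambda_j\ge f(S)/(\gamma|S|)$. If $|S|\ge2$, entering this variable shows that
\begin{equation}
f(S\setminus\{j\})\le\Bigl(1-\frac{1}{\kappa|S|}\Bigr)f(S).
\label{shrink}
\end{equation}
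Start from $S=U$ and apply (\ref{shrink}) until one element is left. This gives
\[
\delta\le\gamma\prod_{t=2}^{|U|}\Bigl(1-\frac1{\kappa t}\Bigr)
\le\gamma\exp\Bigl(-\frac1\kappa\sum_{t=2}^{|U|}\frac1t\Bigr)
\le\gamma\Bigl(\frac{|U|+1}{2}\Bigr)^{-1/\kappa},
\]
that is, $|U|\le2\kappa^\kappa-1$. If the vertices are integer vectors, the $|U|$ values of $f$ along this chain are distinct positive integers, so $|U|\le\gamma$.
\end{proof}

Combining Lemmas \ref{count}, \ref{feasible}, and \ref{reach}, we arrive at the second theorem.

\begin{theorem}
Algorithm \ref{alg} solves (\ref{LP}) in at most
\[
2(n-m)\,\rho\,\kappa\log(2\kappa)\ \le\ 2(n-m)\min\{m,\,n-m,\,2\kappa^\kappa\}\,\kappa\log(2\kappa)
\]
iterations. In particular, $O(n-m)$ iterations suffice when $\kappa$ is bounded.
\label{main2}
\end{theorem}

\begin{corollary}
Under Assumptions 1--4, if all vertices are integer vectors, Algorithm \ref{alg} stops within $2(n-m)\gamma^2\log(2\gamma)$ iterations.
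\end{corollary}

\begin{remark}
For MDP with discount rate $\theta$, the feasible bases are the choices of one action per state, so $\rho=1$. Moreover, $\kappa\le m/(1-\theta)$ by \cite{ye11}. Theorem \ref{main2} gives $2(n-m)\frac{m}{1-\theta}\log\frac{2m}{1-\theta}$ iterations, which saves a factor of order $m$ over the MDP corollary of \cite{yang20}. For Dantzig's rule on MDP, a bound with a smaller logarithm is already known \cite{scherrer16}.
\end{remark}

\section{Tightness test}

We now construct problems on which the order of Theorem \ref{main2} is attained. The first lemma keeps the second pivot of Algorithm \ref{alg} occupied with an unrelated problem. By the longest-step rule we mean the single-pivot rule that enters an improving variable of longest step-size.

\begin{lemma}
Let LP$'$ and LP$''$ satisfy Assumptions 1--4 with constants $\delta',\gamma'$ and $\delta'',\gamma''$, where $\gamma'<\delta''$. Suppose that, however ties are broken, Dantzig's rule makes at least $T$ pivots on LP$'$ and the longest-step rule makes at least $T$ pivots on LP$''$. Form the direct sum of the two problems, with the objective of LP$''$ multiplied by a sufficiently small positive number. Then both Algorithm \ref{alg} and Dantzig's rule need at least $T$ iterations on the sum.
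\label{sum}
\end{lemma}
\begin{proof}
There are finitely many bases, so we can make every negative reduced cost of LP$'$ smaller than every reduced cost of LP$''$. Dantzig's rule then solves LP$'$ first. In Algorithm \ref{alg}, as long as neither part is optimal, $\jmath_1$ is a choice of Dantzig's rule in LP$'$. Since $\gamma'<\delta''$, the index $\jmath_2$ is a choice of the longest-step rule in LP$''$. The feasible set of (\ref{twoDim}) is a rectangle, and its unique optimum performs exactly these two pivots.
\end{proof}

We can also enlarge a problem without changing the iterations. A zero column with zero cost increases $n-m$ only. A new variable, fixed at a value in $[\delta,\gamma]$ by a new equation, increases $m$ and keeps $n-m$.

\subsection{Test on problems with a small ratio}

\begin{theorem}
For all $m\ge3$, $n\ge m+2$, and $\bar\kappa>1$, there is a problem (\ref{LP}) satisfying Assumptions 1--4 with $\kappa\le\bar\kappa$ on which Algorithm \ref{alg} needs at least $\lfloor(n-m)/2\rfloor$ iterations.
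\label{small}
\end{theorem}
\begin{proof}
Let $T=\lfloor(n-m)/2\rfloor$ and $t_a=a\eta$, where $0<\eta\le1/(2T+2)$. The problem LP$'$ has two rows, right-hand side $(1,1)$, and columns $a=0,\ldots,T+1$. Column $a$ is $(1,t_a)$ for even $a$ and $(t_a,1)$ for odd $a$, and its cost is $\epsilon^a$. A feasible basis consists of one even and one odd column. The basic values are at most $1$ and tend to $1$ as $\eta\to0$.

Consider the basis $\{a,a+1\}$ with $a<T$, and let $\epsilon\to0^+$. Then $(1-t_at_{a+1})\bar c_b/\epsilon^a$ tends to $+\infty$ for $b<a$. For $b\ge a+2$, it tends to $-(1-t_bt_{a+1})$ if $b-a$ is even, and to $-(t_b-t_{a+1})$ if $b-a$ is odd. The unique smallest limit belongs to $b=a+2$. For small $\epsilon$, Dantzig's rule therefore replaces $a$ by $a+2$, and it makes $T$ pivots from the basis $\{0,1\}$.

The problem LP$''$ minimizes $-\sum_{a=0}^Tax_a/\beta_a$ subject to $\sum_{a=0}^Tx_a/\beta_a=1$ and $\x\ge\0$, where $\beta_a=1+(T+1-a)\eta>1$. At the basis $\{a\}$, the improving indexes are those $b>a$, with step-sizes $\beta_b$. So the longest-step rule makes $T$ pivots from the basis $\{0\}$. Take $\eta$ small, apply Lemma \ref{sum}, and enlarge the problem to the required size.
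\end{proof}

\subsection{Test on problems with a large ratio}

The second family is built from two kinds of blocks. An \emph{oscillator} needs many pivots to move an affine function $\phi$ between its minimum and its maximum. A \emph{controller} passes through many scales of its objective value, and at each scale it meets a vertex whose negative reduced costs are small compared with that value. Two controllers will pull $\phi$ in opposite directions in turn.

Throughout, $p\ge64$ is a power of two, and $q$ and $\ell$ are positive integers with
\begin{equation}
\ell\le q\le p,\qquad 2^q\ge100^{3\ell}p .
\label{params}
\end{equation}
Scaling a variable by $\omega>0$ means the change of variable that multiplies its values by $\omega$ and divides its reduced costs by $\omega$.

\medskip\noindent{\it The Klee-Minty cube.}
Let $\epsilon>0$, $h_0=\sigma_0=0$, and $h_j>2\epsilon h_{j-1}$. Consider
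\begin{equation}
\xi_j=\sigma_j-\epsilon\sigma_{j-1}\ge0,\qquad
\bar\xi_j=h_j-\epsilon\sigma_{j-1}-\sigma_j\ge0,\qquad j=1,\ldots,t.
\label{cube}
\end{equation}
Eliminating the $\sigma_j$ leaves $t$ equations in the $t$ pairs $(\xi_j,\bar\xi_j)$. Since $0\le\sigma_j\le h_j$, we have $\xi_j+\bar\xi_j\in[h_j-2\epsilon h_{j-1},h_j]$. The $2^t$ vertices are thus given by the choices of one basic variable from each pair. When $\sigma_t$ is expressed in the non-basic variables, the variable from pair $j$ has coefficient $\pm\epsilon^{t-j}$. The following property is classical \cite{km72,ac78,az99}.

\begin{lemma}
The vertices of (\ref{cube}) have distinct values of $\sigma_t$. Entering the variable of smallest index that increases (decreases) $\sigma_t$ leads to the vertex with the next larger (smaller) value.
\label{KM}
\end{lemma}
\begin{proof}
We use induction on $t$. On the facet $\xi_t=0$ we have $\sigma_t=\epsilon\sigma_{t-1}\le\epsilon h_{t-1}$. On the facet $\bar\xi_t=0$ we have $\sigma_t=h_t-\epsilon\sigma_{t-1}>\epsilon h_{t-1}$. The sorted list of vertices is therefore the list for $t-1$ followed by its reverse. Moves within one half are covered by induction. For the move between the two middle vertices, no index below $t$ is improving, and a pivot in pair $t$ joins them.
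\end{proof}

\noindent{\it The oscillator.}
Take (\ref{cube}) with $t=q$, $\epsilon=1$, and $h_j=2^j-1$. Add $p$ pairs of non-negative variables with
\[
w_i+\bar w_i=1+\sigma_q\quad(i\mbox{ odd}),\qquad
w_i+\bar w_i=2^q-\sigma_q\quad(i\mbox{ even}),\qquad i=1,\ldots,p,
\]
and put
\[
\phi=\sum_{i=1}^pw_i+\frac{2^q-1-\sigma_q}{2},\qquad\mbox{so that}\quad0\le\phi\le2p\,2^q .
\]
Scale $\xi_j$ and $\bar\xi_j$ by $1+j/q$, scale $w_i$ by $4+i/p$, and scale $\bar w_i$ by $6-i/p$. Every vertex has one basic variable in each of the $q+p$ pairs, and the basic values lie in $[1,6\cdot2^q]$.

\begin{lemma}
There is a list of $(p+1)2^q$ vertices of the oscillator that begins at a minimizer of $\phi$ and ends at a maximizer, with the following property. At every listed vertex but the last, Dantzig's rule for maximizing $\phi$ moves to the next one. At every listed vertex but the first, Dantzig's rule for minimizing $\phi$ moves to the previous one. In both cases the reduced cost of the entering variable has absolute value at least $1/6$.
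\label{osc}
\end{lemma}
\begin{proof}
For $i=0,\ldots,p$, let block $i$ consist of the $2^q$ vertices at which $w_1,\ldots,w_i$ and $\bar w_{i+1},\ldots,\bar w_p$ are basic. On this block, $\phi$ equals a constant plus $(-1)^{i+1}\sigma_q/2$. List the blocks in order, each sorted by increasing $\phi$. Since the sign alternates, the end of one block and the start of the next lie over the same vertex of the cube.

Express $\phi$ in the scaled non-basic variables at a vertex of block $i$. The variable from cube pair $j$ has a coefficient of absolute value $1/(2+2j/q)\ge1/4$. The variable $w_j$, $j>i$, has coefficient $1/(4+j/p)$, and $\bar w_j$, $j\le i$, has coefficient $-1/(6-j/p)$. These last coefficients lie strictly between $1/6$ and $1/4$ in absolute value. So Dantzig's rule takes the improving cube variable of smallest index if there is one, and then Lemma \ref{KM} applies. Otherwise it enters $w_{i+1}$ when maximizing and $\bar w_i$ when minimizing. At the corresponding end of the list, no variable is improving.
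\end{proof}

\noindent{\it The controller.}
The rows of the Sylvester-Hadamard matrix of order $2p$ give $2p$ binary words of length $2p$ at pairwise Hamming distance $p$. Concatenate two such words in all $4p^2$ ways, and order the results $\r_0,\r_1,\ldots$ so that consecutive ones differ in one half only. Consecutive words are then at distance $p$, and any two are at distance at least $p$. Define
\[
\v^a=\bigl(\r_{\lfloor a/3\rfloor},\,\r_{\lfloor(a+1)/3\rfloor},\,\r_{\lfloor(a+2)/3\rfloor}\bigr)\in\{0,1\}^{12p}.
\]
The points $\v^a$ and $\v^{a+1}$ differ on a set $J_a$ of $p$ coordinates inside one of the three parts. The parts change in cyclic order, and no part returns to an earlier word.

Let $D=3p\ell-1$. For $a=0,\ldots,D$, let $M_{aj}$ be $8$ for $j\in J_a$, be $7$ for $j\in J_{a+1}$, and be $6$ otherwise. Let $\eta_a$ be $10^{-3}$, $10^{-6}$, or $10^{-9}$ according to the residue of $a$ modulo $3$. The function
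\[
L_a(\y)=8p+\eta_a-\sum_{j=1}^{12p}M_{aj}\,|y_j-v_j^a|
\]
is affine on $[0,1]^{12p}$, with values in $[-96p,8p+1]$. If $|a-b|\ge3$, then $\|\v^a-\v^b\|_1\ge3p$, and hence
\begin{equation}
L_a(\y)+L_b(\y)\le16p+2-18p\le-p .
\label{separate}
\end{equation}

Cut $\{0,\ldots,D\}$ into $p$ intervals of length $3\ell$, and split each interval by residues modulo $3$. This gives $3p$ groups. Let $\pi(a)$ be the smallest index in the group of $a$, and put $\mu_a=100^{-a}$ and $\theta_a=\mu_a/\mu_{\pi(a)}\in[100^{-3\ell},1]$. The controller has one variable $u_i$ for each group, where $i$ is the smallest index of the group. It is the problem
\begin{equation}
\begin{array}{cll}
\min&\sum_i\mu_iu_i,&\\[2pt]
\mbox{subject to}&y_j+\bar y_j=1,&j=1,\ldots,12p,\\[2pt]
&u_{\pi(a)}-\bar u_a=\theta_aL_a(\y)/p,&a=0,\ldots,D,
\end{array}
\label{controller}
\end{equation}
with all variables non-negative. Its $12p+3p\ell$ equations are independent, and it has $15p$ more variables than equations.

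By (\ref{separate}), at most one $L_a$ in each group is non-negative. On vertices and bounded edges, every $u_i$ takes its smallest feasible value. Hence $u_i=\sum_{\pi(a)=i}\theta_aL_a(\y)^+/p$ there, and the objective equals the convex function
\[
F(\y)=\frac1p\sum_{a=0}^D\mu_aL_a(\y)^+ .
\]

\begin{lemma}
At a vertex of (\ref{controller}), the sets $E=\{a\mid L_a(\y)=0\}$ and $I=\{j\mid0<y_j<1\}$ have equal size. The vertex is non-degenerate, and its basic values lie in $[\delta_0100^{-3\ell}/p,\,105]$, where $\delta_0=10^{-13}$.
\label{vertices}
\end{lemma}
\begin{proof}
By (\ref{separate}), the elements of $E$ have distinct residues modulo $3$. The coefficient matrix of $\y_I$ in the functions $L_a$, $a\in E$, has independent columns, since otherwise the point could be moved in two opposite directions. Choose $E'\subseteq E$ so that the corresponding square submatrix $\W$ is non-singular. It is an integer matrix of order at most $3$, and $|\det\W|\le3!\cdot8^3=3072$. (An empty determinant is $1$.)

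Let $X$ be $y_j$ or $1-y_j$ with $j\in I$, or let $X=L_b(\y)$, where the residue of $b$ does not occur in $E'$. Solving $L_a(\y)=0$, $a\in E'$, by Cramer's rule gives
\[
X\det\W=\mbox{integer}+n_110^{-3}+n_210^{-6}+n_310^{-9}.
\]
Up to sign, each $n_i$ is zero or a minor of order at most $2$, so it is an integer with $|n_i|\le128$. The $n_i$ are not all zero. Indeed, in the first case they include a row of the adjugate of $\W$, and in the second case the coefficient of $\eta_b$ is $\det\W$. Hence $|X|\ge10^{-9}/3072\ge\delta_0$. In particular, $E=E'$ and $|E|=|I|$. If $b\notin E$ has the residue of an element of $E$, then $L_b(\y)\le-p$ by (\ref{separate}).

Thus every positive $y_j$, $\bar y_j$, and $|L_b(\y)|$ is at least $\delta_0$. The formula for $u_i$ and the range of $L_a$ now give the stated interval. A group has two zero variables among $u_{\pi(a)}$ and the $\bar u_a$ if it meets $E$, and one otherwise. The number of zero variables is therefore $(12p-|I|)+(3p+|E|)=15p$, so the vertex is non-degenerate.
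\end{proof}

In the next lemma, $\gamma_D$ is the absolute value of the most negative reduced cost at the vertex under consideration.

\begin{lemma}
Apply Dantzig's rule to (\ref{controller}) from the vertex with $\y=\v^0$, with any tie-breaking. For every $a=0,\ldots,D$:
\begin{itemize}
\item[(i)] the path contains a non-optimal vertex, called checkpoint $a$, at which $7\mu_a\le F\le9\mu_a$ and $\gamma_D\le9\mu_a/p$;
\item[(ii)] every vertex of the path with $F>9\mu_a$ has $\gamma_D\ge600\mu_a/p$.
\end{itemize}
\label{path}
\end{lemma}
\begin{proof}
We show by induction that, for $a=0,\ldots,D$, the path goes from $\v^a$ to $\v^{a+1}$ by flipping the coordinates of $J_a$ one after another. Suppose that $\y$ agrees with $\v^a$ outside $J_a$, and let $t=\|\y-\v^a\|_1<p$. Then
\[
L_a=8(p-t)+\eta_a>0,\qquad L_{a-1}=\eta_{a-1}-7t,\qquad L_b<0\quad(b\le a-2).
\]
The last inequality holds because $\y$ differs from $\v^b$ by at least $p$ in each of the two parts not containing $J_a$. Call the smallest $e$ with $L_e(\y)>0$ the level of $\y$, so that $e\in\{a-1,a\}$. Since $\sum_{b>e}\mu_b\le\mu_e/99$, we have $F\le9\mu_e$, and the terms with $b>e$ contribute less than $0.1\mu_e/p$ in absolute value to the slope of $F$ in any coordinate. There are two kinds of vertices on the path.

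{\it Case 1: $\y$ is binary.} Then $E$ is empty. The non-basic variable of each group has positive reduced cost. The variable that flips coordinate $j$ has reduced cost within $0.1\mu_e/p$ of $-M_{ej}\mu_e/p$ if $y_j=v_j^e$, and it has positive reduced cost otherwise.

If $t\ge1$ or $a=0$, then $e=a$, and the unflipped coordinates of $J_a$ have the largest weight, $8$. If $t=0$ and $a\ge1$, then $e=a-1$. All coordinates of $J_{a-1}$ already differ from $\v^{a-1}$, and those of $J_a$ have the largest remaining weight, $7$. In either case Dantzig's rule starts to flip a new coordinate of $J_a$, and
\begin{equation}
6\mu_e/p\le\gamma_D\le9\mu_e/p .
\label{binary}
\end{equation}

{\it Case 2: one coordinate $j\in J_a$ is partly flipped.} By Lemma \ref{vertices}, $E=\{b\}$ for some $b$. The non-basic variables $u_{\pi(b)}$ and $\bar u_b$ move $y_j$ in opposite directions and keep the other coordinates fixed. Each of them grows by $\theta_bM_{bj}/p\le8/p$ per unit change of $y_j$.

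In the direction of $v_j^{a+1}$, the function $L_e$ falls at rate $M_{ej}\ge7$, and the terms of $F$ with index below $e$ stay zero. The reduced cost for this direction is thus at most $-6.9\mu_e/8<-\mu_e/2$. The reduced cost for the opposite direction is positive by the convexity of $F$, and those of the other group variables are positive as before. A variable that flips another coordinate keeps $L_b=0$, so it changes $y_j$ at a rate of at most $8/6$. Its reduced cost has absolute value at most $(1+8/6)\cdot8.1\mu_e/p<\mu_e/2$. Hence Dantzig's rule continues the flip of coordinate $j$, and $\gamma_D\ge\mu_e/2\ge6\mu_e/p$.

This completes the induction. Let checkpoint $a$ be the binary vertex with $t=1$. It has level $a$ and $F\ge8\mu_a(p-1)/p\ge7\mu_a$, so (i) follows from (\ref{binary}). A vertex of the path with $F>9\mu_a$ precedes checkpoint $a$, and its level $e$ is at most $a-1$ because $F\le9\mu_e$. Therefore $\gamma_D\ge6\mu_e/p\ge600\mu_a/p$, which is (ii).
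\end{proof}

\noindent{\it The coupled problem.}
Write the controller as $\min\hat\c^{\T}\x$ subject to $\hat\A\x=\hat\b$, $\x\ge\0$. Let LP$'$ consist of the constraints of the oscillator together with
\begin{equation}
\begin{array}{cl}
\min&\hat\c^{\T}\x^{(0)}+\frac1{10}\hat\c^{\T}\x^{(1)},\\[3pt]
\mbox{subject to}&\hat\A\x^{(0)}=(40\cdot2^q+10\phi/p)\,\hat\b,\quad\x^{(0)}\ge\0,\\[3pt]
&\hat\A\x^{(1)}=(40\cdot2^q-10\phi/p)\,\hat\b,\quad\x^{(1)}\ge\0 .
\end{array}
\label{coupled}
\end{equation}
The oscillator starts at the first vertex of its list, and both controllers start at the basis of $\v^0$.

\begin{lemma}
LP$'$ satisfies Assumptions 1--4, and its basic values lie in $[\delta_0,6300\cdot2^q]$. With any tie-breaking, Dantzig's rule makes at least $p^2\ell\,2^q$ pivots on it.
\label{long}
\end{lemma}
\begin{proof}
The constraint matrix is block triangular with full row rank, and the objective is non-negative. At every feasible point, both multipliers of $\hat\b$ lie in $[20\cdot2^q,60\cdot2^q]$. Thus $\x^{(0)}$ and $\x^{(1)}$ are positive multiples of feasible points of the controller.

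A feasible point of a non-degenerate problem has at least as many positive components as there are equations, with equality only at vertices. Counting positive components in the three blocks shows that a vertex of LP$'$ is non-degenerate and consists of a vertex of the oscillator and multiples of two vertices of the controller. Lemma \ref{vertices} and (\ref{params}) give the range of the basic values.

Let $F_0$ be the value of $F$ at the vertex of copy $0$, and let $F_1$ be one tenth of its value at the vertex of copy $1$. In terms of the non-basic variables, the objective of (\ref{coupled}) is
\begin{equation}
40\cdot2^q(F_0+F_1)+\frac{10}{p}(F_0-F_1)\,\phi
\label{pull}
\end{equation}
plus the reduced cost terms of the two controllers, those of copy $1$ being divided by $10$. A pivot in one block has the same leaving variable as in that block alone, and it keeps the bases of the other blocks. Hence each controller follows a path as in Lemma \ref{path}. By Lemma \ref{osc}, each pivot of the oscillator moves it by one position in its list.

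For $0\le a<D$ and $i\in\{0,1\}$, call the pivot in which copy $i$ leaves checkpoint $a$ event $\lambda=2a+i$. All these events occur, because checkpoints are not optimal. Just before event $\lambda$, Lemma \ref{path}(i) shows that
\begin{equation}
7\cdot10^{-\lambda}\le F_i\le9\cdot10^{-\lambda},
\quad\mbox{and all reduced costs of LP$'$ are at least }-9\cdot10^{-\lambda}/p .
\label{event}
\end{equation}
The other copy, regarded as problem (\ref{controller}), then has $\gamma_D\le90\mu_{a+i}/p$. By Lemma \ref{path}(ii), its value of $F$ is at most $9\mu_{a+i}$, which means that $F_{1-i}\le0.9\cdot10^{-\lambda}$.

Since $\max\{F_0,F_1\}$ never increases, the events occur in increasing order of $\lambda$. Moreover, $(-1)^\lambda(F_0-F_1)\ge6\cdot10^{-\lambda}$ just before event $\lambda$. At that moment the oscillator must be at the first vertex of its list if $\lambda$ is even, and at the last one if $\lambda$ is odd. Otherwise, (\ref{pull}) and Lemma \ref{osc} would give a reduced cost of at most $-10\cdot10^{-\lambda}/p$, contrary to (\ref{event}).

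The oscillator therefore traverses its whole list between consecutive events. This takes at least $(2D-1)\bigl((p+1)2^q-1\bigr)\ge p^2\ell\,2^q$ pivots in total.
\end{proof}

It remains to occupy the second pivot and to choose the parameters.

\begin{theorem}
There are absolute constants $C$ and $d_0$ with the following property. Let $d=n-m$ satisfy $d_0\le d\le m$, and let $d^2\le\bar\kappa\le2^{d/68}$. Then there is a problem (\ref{LP}) satisfying Assumptions 1--4 with $\kappa\le\bar\kappa$ on which both Algorithm \ref{alg} and Dantzig's rule need at least
\[
\frac1C\,(n-m)\,\bar\kappa\,\min\{m,\ (n-m)\log\bar\kappa\}
\]
iterations.
\label{large}
\end{theorem}
\begin{proof}
Let LP$''$ minimize $-\sigma_t$ over (\ref{cube}) with $t=2p$, $h_1=\cdots=h_t=1$, and $\epsilon=1/(5t)$, starting from $\sigma_t=0$. Scale pair $j$ by $\omega_j=2-j/t$. Its basic values, and hence its step-sizes, then lie in $(\omega_j-1/t,\,\omega_j]$. So the longest-step rule always takes the smallest improving index. By Lemma \ref{KM}, it makes $2^{2p}-1\ge p^2\ell\,2^q$ pivots.

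Scale all variables of LP$''$ once more by $12600\cdot2^q$, so that its basic values lie in $(6300\cdot2^q,\,25200\cdot2^q]$. Lemmas \ref{sum} and \ref{long} give a problem on which both algorithms need at least $p^2\ell\,2^q$ iterations. Its ratio is at most $C_12^q$, where $C_1=25200/\delta_0$. It has $27p+6p\ell+q\le34p\ell$ equations, and it has $33p+q\le34p$ more variables than equations.

Let $p$ be the power of two with $d/68<p\le d/34$, and put
\[
q=\lfloor\log_2(\bar\kappa/C_1)\rfloor,\qquad
\ell=\min\bigl\{\lfloor m/(34p)\rfloor,\ \lfloor q/60\rfloor\bigr\}.
\]
For large $d_0$ we have $p\ge64$ and $1\le\ell\le q\le p$. Also $100^{3\ell}\le2^{q/3}$, and $p\le2^{2q/3}$ because $2^q\ge d^2/(2C_1)$. Hence (\ref{params}) holds. The problem has ratio at most $\bar\kappa$ and can be enlarged to exactly $m$ equations and $n$ variables. Finally, $p$, $2^q$, and $p\ell$ are at least constant multiples of $d$, $\bar\kappa$, and $\min\{m,d\log\bar\kappa\}$, respectively.
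\end{proof}

\begin{remark}
For $m\ge(n-m)\log\bar\kappa$, Theorems \ref{main2} and \ref{large} agree up to a constant factor. For $n=2m$, they place the worst case between $\Omega(m^2\bar\kappa)$ and $O(m^2\bar\kappa\log\bar\kappa)$. In particular, $\Gamma$ cannot be replaced by $\gamma$ in Theorem \ref{main1}. The choice $n=2m$ and $\bar\kappa=2^{m/68}$ shows that Algorithm \ref{alg} needs exponentially many iterations in the worst case.
\end{remark}

\section{Conclusion}

We have sharpened the iteration bound of the double-pivot algorithm, and of Dantzig's rule, on non-degenerate problems. The factor $m$ disappears when $\gamma$ is replaced by a bound on all basic solutions, as is possible for totally unimodular LP. It also disappears when $\gamma/\delta$ is bounded, and the worst case is then $\Theta(n-m)$. In the range of large ratios covered by Theorem \ref{large}, both size factors of (\ref{old}) are necessary. We do not know whether the estimate $\rho<2\kappa^\kappa$ has the right growth, or whether the logarithm in Theorem \ref{main2} is needed when $n=2m$.

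\end{document}
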